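# Funnel control for semilinear infinite-dimensional systems with nonsmooth actuators and sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Funnel control is studied for semilinear systems on Banach spaces with finitely many inputs and outputs, bounded observation, a strict relative degree and a positive definite high-frequency gain. The nonlinearity is Lipschitz on bounded sets. The system must satisfy either a BISBO (Bounded-Input-State Bounded-Output) stability condition or a minimum-phase condition. Feasibility is proved under one further condition, which compares the controller gain with the regularity of the sensor. In the Hilbert space setting of Hastir, Winkin and Dochain, and for their controller, the assumption $b\in D(A)$ is removed and $c\in D(A^*)$ is weakened to $\|T(h)^*c-c\|=O(\sqrt h)$. The exponent $1/2$ cannot be lowered, and over reflexive spaces the admissible moduli of continuity are characterized exactly. The critical exponent is what is needed for a plug-flow reactor and a damped sine-Gordon equation with indicator shape functions.

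## 1. Introduction

Funnel control keeps a tracking error within prescribed time-varying bounds by means of a gain that becomes singular at these bounds. It was introduced by Ilchmann et al. (2002) and extended to higher relative degree in Berger et al. (2018, 2021). For infinite-dimensional systems, two lines of work are relevant here.

The first separates the output dynamics from the internal dynamics, see Ilchmann et al. (2016), Berger et al. (2020) and Hastir et al. (2023). In this way, Hastir et al. (2021) proved feasibility for BISBO stable semilinear systems of relative degree one with a globally Lipschitz nonlinearity. Their change of variables needs an actuator $b\in D(A)$ and a sensor $c\in D(A^*)$. The indicator functions in their reactor model violate these conditions and had to be replaced by smooth approximations.

The second line relies on passivity, see Puche et al. (2021) and Govindaraj et al. (2025). Position tracking is treated in Hastir and Reis (2026a), and extended to a model with a bounded Lipschitz nonlinearity in Hastir and Reis (2026b). This theory allows boundary observation, which we do not cover. It needs an energy balance and regular data. For instance, with a bounded control operator, Govindaraj et al. (2025) require an initial state in $D(A)$.

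The contribution of this paper is to determine how much smoothness funnel control needs when passivity is not available. Under BISBO stability, a bounded actuator needs none, and the standard controller needs Hölder regularity of order $1/2$ of the sensor along the semigroup. On reflexive spaces the critical order is allowed, and no weaker modulus suffices. Our main theorem contains that of Hastir et al. (2021). It also covers two extensions which they left open: nonlinearities that are Lipschitz only on bounded sets, and higher strict relative degree. Under the alternative minimum-phase condition, admissible boundary control is allowed too.

Several ideas are borrowed. The recursive errors and their estimates come from Berger et al. (2021). The last-crossing argument for a singular drift competing with a rough signal is used for scalar equations by Di Nunno et al. (2020), following Hu et al. (2008). Their condition corresponds to a Hölder exponent strictly above our threshold. Our local $L^1$ bound on the input is modelled on variation estimates for the Skorokhod problem (Cépa, 1998). Minimum-phase conditions are classical in high-gain adaptive control of infinite-dimensional systems (Logemann and Zwart, 1991). The new points are the control of the memory of the input in an infinite-dimensional state, a weak compactness argument that reaches the critical exponent, and the matching counterexamples.

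Section 2 sets out the systems and the controller. Section 3 contains the main theorem, a criterion for BISBO stability and the optimality result. Two applications follow in Section 4, and Section 5 lists the remaining questions.

## 2. System class and control objective

### 2.1. General framework

Let $X$ be a real Banach space. The Euclidean norm and inner product of $\mathbb R^m$ are written $|v|$ and $v\cdot w$. Convolution on $\mathbb R^+$ is denoted by $*$ and the Laplace transform by a hat. Consider

$$
\Sigma:\quad \dot x=Ax+f(x)+B(u+d),\qquad y=Cx,\qquad x(0)=x_0\in X. \tag{1}
$$

**Assumption 2.1.** The operator $A$ generates a $C_0$-semigroup $(T(t))_{t\ge0}$ on $X$, and $C\in\mathcal L(X,\mathbb R^m)$. The operator $B$ maps $\mathbb R^m$ into the extrapolation space $X_{-1}$ and is $L^q$-admissible for some $q<\infty$. The disturbance $d$ belongs to $L^\infty(\mathbb R^+,\mathbb R^m)$.

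Every $B\in\mathcal L(\mathbb R^m,X)$ is admissible, and such a $B$ is called bounded. Put $(\mathcal Bw)(t)=\int_0^tT(t-s)Bw(s)\,ds$. We use only the following consequences of admissibility (Weiss, 1989). For bounded $w$, the function $\mathcal Bw$ is continuous with values in $X$, and $\|(\mathcal Bw)(t)\|\le Kt^{1/q}\|w\|_\infty$ for $t\le1$. If $T$ is exponentially stable, then $\mathcal Bw$ is bounded on $\mathbb R^+$.

**Assumption 2.2.** The map $f:X\to X$ is Lipschitz continuous on bounded sets.

Solutions are mild solutions, that is, continuous functions satisfying

$$
x(t)=T(t)x_0+\int_0^tT(t-s)f(x(s))\,ds+\mathcal B(u+d)(t). \tag{2}
$$

**Assumption 2.3 (relative degree $r\ge1$).** There are operators $C_1=C,C_2,\dots,C_r\in\mathcal L(X,\mathbb R^m)$ and a function $g\in\mathcal C^{r-1}(\mathbb R^+,\mathbb R^{m\times m})$ such that:

1. $C_jA=C_{j+1}$ on $D(A)$, $C_jf\equiv0$ and $g^{(j-1)}(0)=0$, for $1\le j<r$;
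2. $C_j\mathcal Bw=g^{(j-1)}*w$ for bounded $w$ and $1\le j\le r$;
3. the matrix $\Gamma:=g^{(r-1)}(0)$ satisfies $\Gamma+\Gamma^\top>0$.

For bounded $B$ one has $g^{(j-1)}=C_jT(\cdot)B$. If in addition $r=1$, the assumption only says that $CB+(CB)^\top>0$.

By density of $D(A)$, we have $\frac d{dt}C_jT(t)x=C_{j+1}T(t)x$ for all $x\in X$ and $j<r$. Hence (2) gives $y^{(j-1)}=C_jx$ for $1\le j\le r$.

### 2.2. Control objective

Let $y_{\rm ref}\in W^{r,\infty}(\mathbb R^+,\mathbb R^m)$ and $e=y-y_{\rm ref}$. The funnel is described by a function $\phi\in W^{1,\infty}(\mathbb R^+,\mathbb R)$ with $\inf\phi>0$.

A *gain function* is a locally Lipschitz map $a:(0,1]\to[1,\infty)$ such that $\delta a(\delta)$ is nonincreasing. Thus $a$ is decreasing and $a(\delta)\ge1/\delta$. The controller is

$$
\begin{aligned}
&z_1=\phi e,\qquad z_{j+1}=\phi e^{(j)}+\frac{z_j}{1-|z_j|^2}\quad(1\le j<r),\\
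&k=a(1-|z_r|^2),\qquad u=-\frac k\phi\,z_r .
\end{aligned} \tag{3}
$$

For $r=1$ and $a(\delta)=1/\delta$, this is the standard funnel controller

$$
u=\frac{-e}{1-\phi^2|e|^2}. \tag{4}
$$

A closed-loop solution is required to satisfy $|z_j(t)|<1$ for all $j$. We call the controller *feasible* for $\Sigma$ if, for all $\phi,y_{\rm ref},d$ as above and every $x_0\in X$ with $|z_j(0)|<1$ for all $j$, the maximal solution $x:[0,\omega)\to X$ has these properties:

1. $\omega=\infty$;
2. $x$, $u$ and $k$ are bounded;
3. there is $\epsilon>0$ such that $|e(t)|\le1/\phi(t)-\epsilon$ for all $t\ge0$.

The result to be improved reads as follows.

**Theorem 2.1 (Hastir et al., 2021).** *Let $X$ be a Hilbert space, $Bu=bu$ and $Cx=\langle x,c\rangle$, with $b\in D(A)$, $c\in D(A^*)$ and $\langle b,c\rangle>0$. If $f$ is globally Lipschitz and the internal dynamics of the Byrnes–Isidori form are BISBO stable, then (4) is feasible.*

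The next lemma reduces feasibility to bounds on $z_r$ and $x$.

**Lemma 2.1.** *Let Assumptions 2.1–2.3 hold and let $|z_j(0)|<1$ for all $j$. The closed loop has a unique maximal solution $x:[0,\omega)\to X$. Along it, $\sup|z_j|<1$ for $j<r$, the functions $C_1x,\dots,C_rx$ are bounded, and $z_r-\phi C_rx$ is globally Lipschitz. If $x$ is bounded and $\sup|z_r|<1$, then properties 1–3 hold.*

**Proof.** Since $y^{(j-1)}=C_jx$, the law (3) is a function of $(t,x)$. It is continuous, and locally Lipschitz in $x$, on the relatively open set $\mathcal D$ where all $|z_j|<1$. The contraction principle applied to (2) gives a unique maximal solution.

Put $p_0=0$ and $p_j=z_j/(1-|z_j|^2)$, so that $\phi e^{(j-1)}=z_j-p_{j-1}$. For $j<r$, almost everywhere,

$$
\dot z_j=-p_j+z_{j+1}+\frac{\dot\phi}\phi(z_j-p_{j-1})+\dot p_{j-1}.
$$

Suppose that $p_{j-1}$ and $\dot p_{j-1}$ are bounded. Then $\frac12\frac d{dt}|z_j|^2\le K-|z_j|^2/(1-|z_j|^2)$, so $\sup|z_j|<1$. Hence $p_j$, $\dot z_j$ and $\dot p_j$ are bounded. By induction this holds for all $j<r$. It follows that all $C_jx$ are bounded and that $z_r-\phi C_rx=p_{r-1}-\phi y_{\rm ref}^{(r-1)}$ is Lipschitz.

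If $x$ is bounded and $\sup|z_r|<1$, then $f(x)$, $k$ and $u$ are bounded. If $\omega$ were finite, (2) would extend $x$ continuously to $\omega$ with $(\omega,x(\omega))\in\mathcal D$, contradicting maximality. Property 3 follows from $\sup|z_1|<1$ and the boundedness of $\phi$. ∎

## 3. Feasibility for a class of nonsmooth distributed parameter systems

Without the domain conditions on $b$ and $c$, the change of variables behind Theorem 2.1 is unavailable. We therefore express internal stability without coordinates.

**Assumption 3.1.** At least one of the following conditions holds.

- **(BISBO)** The operator $B$ is bounded. For every $R>0$ there is $R'>0$ with the following property. Any solution of (1) on a compact interval $[0,\tau]$, with any bounded input, that satisfies $\|x_0\|\le R$ and $\max_j|C_jx|\le R$ also satisfies $\|x\|\le R'$.
- **(MP)** The semigroup is exponentially stable, and $f$ is bounded on each set $\{x:\max_j|C_jx|\le R\}$. Moreover, $g\in W^{r,1}(\mathbb R^+,\mathbb R^{m\times m})$ and $\det\hat g(\lambda)\ne0$ for $\operatorname{Re}\lambda\ge0$.

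The regularity of the sensor, and its relation to the gain, are measured by

$$
\mu(h):=\sup_{0\le s\le h}\|C_rT(s)-C_r\|,\qquad
\Lambda:=\liminf_{\delta\downarrow0}\frac1\delta\,\mu\Big(\frac\delta{a(\delta)}\Big). \tag{5}
$$

For $a(\delta)=\delta^{-p}$ with $p\ge1$, one has $\Lambda=\liminf_{h\downarrow0}\mu(h)/h^{1/(p+1)}$.

Fix a maximal closed-loop solution and write $z=z_r$. For $\tau<\omega$, set

$$
V_\tau(h):=\sup\Big\{\int_s^t|u|\ :\ 0\le s\le t\le\tau,\ t-s\le h\Big\}.
$$

The letter $K$ denotes constants that may depend on the system and on this solution, but not on times, on $n$, or on the parameters $\delta,\epsilon$. Constants $K_\epsilon$ may also depend on $\epsilon$.

Since $z$ need not be differentiable, the following inequality replaces the output differential equation.

**Lemma 3.1.** *Let Assumptions 2.1–2.3 and 3.1 hold. There are a bounded function $\xi:[0,\omega)\to X$ and constants $\gamma>0$ and $\rho,h_0\in(0,1)$ such that, for $0\le s\le t<\omega$ with $h=t-s\le h_0$,*

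$$
\|\xi(t)-T(h)\xi(s)\|\le K\Big(h+\int_s^t|u|\Big). \tag{6}
$$

*If in addition $|v|=1$ and $v\cdot z\ge1-\rho$ on $[s,t]$, then for every $\epsilon>0$,*

$$
v\cdot(z(t)-z(s))+\gamma\int_s^t|u|\ \le\ K|C_r(T(h)-I)\xi(s)|+K_\epsilon h+\epsilon V_t(h). \tag{7}
$$

*Moreover, $x$ is bounded whenever $u$ is.*

**Proof.** We first find $\xi$ and a continuous matrix function $\tilde g$ with $\tilde g(0)=\Gamma$ such that, for $h\le1$,

$$
\Big|C_r(x(t)-x(s))-C_r(T(h)-I)\xi(s)-\int_s^t\tilde g(t-\sigma)u(\sigma)\,d\sigma\Big|\le K_\epsilon h+\epsilon V_t(h). \tag{8}
$$

*Case (BISBO).* By Lemma 2.1, the state $x$ is bounded, and hence so is $f(x)$. Take $\xi=x$ and $\tilde g=C_rT(\cdot)B$. Then (6) and (8) follow from (2) restarted at time $s$.

*Case (MP).* By Lemma 2.1, $f(x)$ is bounded. Hence $\xi:=x-\mathcal B(u+d)$ is bounded and $\|\xi(t)-T(h)\xi(s)\|\le Kh$. This proves (6) and the last assertion. It also shows that $g*u=y-C\xi-g*d$ is bounded. Furthermore,

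$$
C_rx=C_r\xi+g^{(r-1)}*(u+d),\qquad \frac d{dt}\big(g^{(r-1)}*w\big)=\Gamma w+g^{(r)}*w.
$$

Thus (8) holds with $\tilde g\equiv\Gamma$, provided that

$$
\int_s^t|g^{(r)}*u|\le K_\epsilon h+\epsilon V_t(h). \tag{9}
$$

We use the Paley–Wiener theorem (Gripenberg et al., 1990, Theorem 2.4.1). It states that if $N\in L^1(\mathbb R^+)$ is matrix-valued and $I+\hat N$ is invertible on $\operatorname{Re}\lambda\ge0$, then $(I+\hat N)^{-1}-I$ is the transform of an $L^1$ function.

Here $(1+\lambda)^r\hat g=\Gamma+\hat N_0$ with $N_0=(1+\frac d{dt})^rg\in L^1$. Hence there is $N_1\in L^1$ such that

$$
(\Gamma^{-1}+\hat N_1)\hat g=(1+\lambda)^{-r}I.
$$

Split $g^{(r)}=\psi_0+\psi_1$ with $\psi_0\in\mathcal C_c^\infty(0,\infty)$ and $\|\psi_1\|_{L^1}\le\epsilon$. Put $\psi_2=(1+\frac d{dt})^r\psi_0$. Then

$$
\psi_0*u=(\psi_2\Gamma^{-1}+\psi_2*N_1)*(g*u),
$$

which is bounded by a constant $K_\epsilon$. Fubini's theorem gives $\int_s^t|\psi_1*u|\le\epsilon V_t(h)$. This proves (9).

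*Derivation of (7).* Choose $\gamma_0>0$ with $v\cdot\Gamma v\ge2\gamma_0$ for all unit vectors $v$. If $|w|\le1$ and $v\cdot w\ge1-\rho$, then $|w-v|^2\le2\rho$. For small $\rho$ and $h_0$ we therefore have $v\cdot\tilde g(\sigma)w\ge\gamma_0|w|$ whenever $0\le\sigma\le h_0$. Since $u$ is a negative multiple of $z$,

$$
v\cdot\tilde g(t-\sigma)u(\sigma)\le-\gamma_0|u(\sigma)|\qquad(s\le\sigma\le t).
$$

Lemma 2.1 gives $|z(t)-z(s)-\phi(t)C_r(x(t)-x(s))|\le Kh$. Combining these estimates with (8) and rescaling $\epsilon$ yields (7), with $\gamma=\gamma_0\inf\phi$. ∎

We can now state the main result.

**Theorem 3.1.** *Let Assumptions 2.1–2.3 and 3.1 hold. The controller (3) is feasible for $\Sigma$ in each of the following cases:*

1. *$X$ is reflexive and $\Lambda<\infty$;*
2. *$X$ is any Banach space and $\Lambda=0$.*

**Proof.** By Lemmas 2.1 and 3.1, it suffices to prove $\sup|z|<1$. Since $\mu$ is nondecreasing and $\Lambda<\infty$, we have $\mu(h)\to0$ as $h\to0$. We proceed in three steps.

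*Step 1: a local $L^1$ bound for the input.* We claim that there is $h_1\in(0,h_0]$ such that

$$
V(h):=\sup_{\tau<\omega}V_\tau(h)\le K\big(\delta+ha(\delta)+\mu(h)\big)\qquad(0\le h\le h_1,\ 0<\delta\le\rho/2). \tag{10}
$$

Fix $\tau<\omega$ and use (7) with $\epsilon_0=\min\{\rho/4,\gamma/2\}$. On subintervals of $[0,\tau]$ of length at most $h\le h_0$, its right-hand side is at most

$$
R(h):=K\mu(h)+K_{\epsilon_0}h+\epsilon_0V_\tau(h).
$$

Restrict $h$, independently of $\tau$, so that the first two terms add up to less than $\rho/4$. Suppose for the moment that $V_\tau(h)\le1$. Then $R(h)<\rho/2$.

Let $[s_0,t_0]\subset[0,\tau]$ have length at most $h$. Wherever $|z|\le1-\delta$, we have $|u|\le Ka(\delta)$. If $|z|\ge1-\delta$ somewhere in $[s_0,t_0]$, let $t$ be the last such time and put $v=z(t)/|z(t)|$. Let $s\in[s_0,t]$ be minimal with $v\cdot z\ge1-\rho$ on $[s,t]$.

If $s>s_0$, then $v\cdot z(s)=1-\rho$. The left-hand side of (7) is then at least $\rho-\delta\ge\rho/2$, which is impossible. So $s=s_0$, and (7) gives $\gamma\int_{s_0}^t|u|\le\delta+R(h)$. In all cases,

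$$
V_\tau(h)\le Kha(\delta)+\gamma^{-1}(\delta+R(h)).
$$

As $\epsilon_0/\gamma\le1/2$ and $a\ge1$, we have shown that

$$
V_\tau(h)\le1\ \Longrightarrow\ V_\tau(h)\le K\big(\delta+ha(\delta)+\mu(h)\big), \tag{11}
$$

with $K$ independent of $\tau$.

Choose one small value of $\delta$, and then $h_1$, so that the last bound is at most $1/2$ on $[0,h_1]$. The function $V_\tau$ is continuous and vanishes at $0$. By (11), it takes no value in $(1/2,1]$ on $[0,h_1]$. Hence $V_\tau\le1/2$ there, and (11) gives (10) for every $\delta\le\rho/2$.

Letting first $h$ and then $\delta$ tend to zero in (10) shows that $V(h)\to0$ as $h\to0$.

*Step 2: the free response near the boundary.* Suppose, for a contradiction, that $|z(t_n)|\to1$ along a sequence $t_n\to\omega$. Fix $\epsilon>0$. Put $\kappa=\epsilon$ in case 1 and $\kappa=1$ in case 2.

We claim that there is $\sigma\in(0,h_1]$ such that, along a subsequence with $t_n>\sigma$,

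$$
|C_r(T(h)-I)\xi(t_n-h)|\le K\kappa\,\mu(h)+K_\epsilon h+\eta_n\qquad(0\le h\le\sigma), \tag{12}
$$

where $\eta_n\to0$. In case 2 this holds because $\xi$ is bounded.

In case 1, use (6) and Step 1 to choose $\sigma<\omega$ so small that

$$
\|\xi(t_n-h)-T(\sigma-h)\xi(t_n-\sigma)\|\le\epsilon\qquad(0\le h\le\sigma).
$$

By reflexivity, we may assume that $\xi(t_n-\sigma)$ converges weakly to some $\bar\xi$. Put $w_n=\xi(t_n-\sigma)-\bar\xi$, and choose $\xi^\circ\in D(A)$ with $\|\xi^\circ-\bar\xi\|\le\epsilon$. Then

$$
\xi(t_n-h)=T(\sigma-h)\xi^\circ+T(\sigma-h)w_n+w_{n,h},\qquad\|w_{n,h}\|\le K\epsilon.
$$

Apply $C_r(T(h)-I)$. The first term contributes at most $Kh\|A\xi^\circ\|$, and the third at most $K\epsilon\mu(h)$. The second contributes at most

$$
\eta_n:=2\sup_{0\le s\le\sigma}|C_rT(s)w_n|.
$$

The functions $s\mapsto C_rT(s)w_n\in\mathbb R^m$ tend to zero pointwise. They are equicontinuous, because $\|C_rT(s+h)-C_rT(s)\|\le K\mu(h)$. Hence $\eta_n\to0$, and (12) is proved.

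*Step 3: the boundary is not approached.* Put $\gamma'=\gamma/(2\|\phi\|_\infty)$ and fix $0<\delta\le\min\{\rho/2,\gamma'\sigma\}$. Take $n$ so large that $|z(t_n)|\ge1-\delta/4$, and let $v=z(t_n)/|z(t_n)|$. Let $h\in[0,\sigma]$ be maximal with

$$
v\cdot z\ge1-\delta/2\quad\text{on }[t_n-h,t_n],
$$

and set $\Delta=\delta+ha(\delta)$.

On this interval, $|z|\ge1/2$ and $1-|z|^2\le\delta$. Hence $\gamma|u|\ge\gamma'a(\delta)$ there. If $h<\sigma$, then $v\cdot(z(t_n)-z(t_n-h))\ge\delta/4$. If $h=\sigma$, this increment is at least $-\delta/4$, while $\gamma'ha(\delta)\ge\delta$. In both situations the left-hand side of (7) is at least

$$
\frac\delta4+\frac{\gamma'}2ha(\delta)\ge\gamma_1\Delta,\qquad\gamma_1:=\min\{1/4,\gamma'/2\}.
$$

To bound the right-hand side, use the identity

$$
C_r(T(s)-I)=\sum_{i=0}^{N-1}C_r(T(s/N)-I)T(is/N).
$$

It implies $\mu(h)\le K(1+h/h')\mu(h')$ for $0\le h\le1$ and $0<h'\le1$. With $h'=\delta/a(\delta)$ and $L(\delta):=\mu(h')/\delta$, this and (10) give

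$$
\mu(h)\le KL(\delta)\Delta,\qquad V(h)\le K(1+L(\delta))\Delta,\qquad h\le\Delta/a(\delta).
$$

Insert these bounds and (12) into (7), and divide by $\Delta\ge\delta$:

$$
\gamma_1\le K\kappa L(\delta)+K\epsilon(1+L(\delta))+\frac{K_\epsilon}{a(\delta)}+\frac{K\eta_n}\delta .
$$

Let $n\to\infty$. Then let $\delta\to0$ along a sequence with $L(\delta)\to\Lambda$. Since $\kappa\Lambda=\epsilon\Lambda$ in both cases, we obtain $\gamma_1\le K\epsilon(1+\Lambda)$. Neither $K$ nor $\gamma_1$ depends on $\epsilon$, so a small $\epsilon$ gives a contradiction. ∎

**Corollary 3.1.** *Let $X$ be a Hilbert space, $Bu=bu$ and $Cx=\langle x,c\rangle$, with $b,c\in X$ and $\langle b,c\rangle>0$. Let Assumptions 2.1, 2.2 and 3.1 hold with $r=1$.*

1. *If $\|T(h)^*c-c\|=O(\sqrt h)$ as $h\to0$, then the standard controller (4) is feasible.*
2. *For arbitrary $c$, the controller (3) is feasible for a gain function depending only on $A$ and $c$.*

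**Proof.** Item 1 is case 1 of Theorem 3.1. For item 2, strong continuity of $T^*$ gives a decreasing sequence $s_n\in(0,1]$, $n\ge1$, with $\mu(s_n)\le4^{-n}$. Put $s_0=1$, and let $\delta a(\delta)$ be the piecewise affine function with value $1/s_n$ at $\delta=2^{-n}$. At these points $\delta/a(\delta)\le s_n$, so $\Lambda=0$. ∎

**Remark 3.1.** Theorem 2.1 is a special case of item 1. Indeed, $c\in D(A^*)$ gives $\mu(h)=O(h)$. In that theorem, the state is the image of the pair $(y,\eta)$ under a linear isomorphism, where $\eta$ is the internal state. Its stability hypothesis bounds $\eta$ in terms of $\|\eta(0)\|$ and $\sup|y|$. Extending $y$ by a constant after time $\tau$ therefore yields (BISBO).

The following criterion for (BISBO) needs no smoothness of $B$ or $C$ and allows superlinear $f$.

**Proposition 3.1.** *Let Assumptions 2.1–2.3 hold with $X$ a Hilbert space, $B$ bounded and $r=1$. Put $P=I-B\Gamma^{-1}C$. Suppose that for each $R>0$ there are $\alpha_R,\beta_R>0$ such that*

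$$
\langle P(Ax+f(x)),Px\rangle\le\beta_R-\alpha_R\|Px\|^2\qquad(x\in D(A),\ |Cx|\le R).
$$

*Then (BISBO) holds.*

**Proof.** Let $x$ be a solution on $[0,\tau]$ with $|Cx|\le R-1$. Choose $F_n\in\mathcal C^1([0,\tau],X)$ converging to $f(x)+B(u+d)$ in $L^1$, and $x_n(0)\in D(A)$ converging to $x_0$. The classical solutions of $\dot x_n=Ax_n+F_n$ converge uniformly to $x$. For large $n$,

$$
\tfrac12\tfrac d{dt}\|Px_n\|^2\le\beta_R-\alpha_R\|Px_n\|^2+\langle P(F_n-f(x_n)),Px_n\rangle.
$$

The last term tends to zero in $L^1$ because $PB=0$. Hence $\|Px\|^2\le\|Px_0\|^2+\beta_R/\alpha_R$. The claim follows from $x=Px+B\Gamma^{-1}y$. ∎

For example, consider $\partial_tx=-\partial_\zeta x+(\alpha-\|x\|^2)x+u$ on $L^2(0,1)$, with $x(t,0)=0$, $y=\int_0^1x$ and any $\alpha\in\mathbb R$. Here $Px=x-y$. The inner product in Proposition 3.1 is at most $y^2/2+\alpha\|Px\|^2-\|Px\|^4$, and $\mu(h)=\sqrt h$ for $h\le1$. Thus (4) is feasible, although $b\notin D(A)$, $c\notin D(A^*)$ and $f$ is cubic.

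We end this section by showing that the condition on the sensor is optimal. A *modulus* is a nondecreasing function $\nu:(0,1]\to(0,\infty)$ such that $\nu(h)/h$ is nonincreasing.

**Theorem 3.2.** *Let $a$ be a gain function and $\nu$ a modulus. The following statements are equivalent:*

1. *The controller (3) is feasible for every system on a reflexive space that satisfies Assumptions 2.1–2.3, Assumption 3.1 and $\mu=O(\nu)$.*
2. $\liminf_{\delta\downarrow0}\nu(\delta/a(\delta))/\delta<\infty$.

*If statement 2 fails, there is such a system for which some closed-loop solution with $e(0)=0$ has $\omega\le1$. This system is linear, has $m=r=1$ and $\operatorname{im}B\subset D(A)$, and satisfies both (BISBO) and (MP). Its state space can be taken to be a Hilbert space if*

$$
\liminf_{\delta\downarrow0}\frac{\nu(\delta/a(\delta))}{\delta\,|\log\delta|}>0. \tag{13}
$$

**Proof.** Statement 2 implies statement 1 by Theorem 3.1. Assume that statement 2 fails.

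*Step 1: the system.* For $n\ge1$ put $\delta_n=2^{-n}$, $a_n=a(\delta_n)$ and $h_n=\delta_n/a_n$. Then $a_{n+1}\ge2a_n$, $h_1\le1/4$ and $h_{n+1}\le h_n/4$.

The sequence $M_n=\inf_{j\ge n}\nu(h_j)/\delta_j$ is positive and nondecreasing, and it tends to infinity. Setting $\ell_1=M_1$ and $\ell_{n+1}=\min\{M_{n+1},\frac32\ell_n\}$ gives

$$
\ell_n\to\infty,\qquad\ell_n\le\ell_{n+1}\le\tfrac32\ell_n,\qquad\lambda_n:=\delta_n\ell_n\le\nu(h_n).
$$

Partition the positive integers into finite sets $J_1,J_2,\dots$ with $\sum_i\max_{n\in J_i}\ell_n^{-2}<\infty$. Under (13), take instead $\ell_n=c_0(n+1)$ with $c_0>0$ small, and let the sets $J_i$ be singletons.

Let $X$ consist of the sequences $x=(w_0,w_1,\dots)$ with $w_0\in\mathbb R$, $w_n\in L^2(\mathbb R)$ and

$$
\|x\|^2=w_0^2+\sum_i\max_{n\in J_i}\|w_n\|^2<\infty.
$$

As an $\ell^2$-sum of reflexive spaces, $X$ is reflexive. It is a Hilbert space when the $J_i$ are singletons.

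Let $S$ be the translation group on $L^2(\mathbb R)$ and let $\chi(\zeta)=\pi^{-1/4}e^{-\zeta^2/2}$. Then $\psi(t):=\langle S(t)\chi,\chi\rangle=e^{-t^2/4}$ and $\|S(t)\chi-\chi\|\le2\min\{1,|t|\}$. Define $f=0$ and

$$
T(t)x=e^{-t}\big(w_0,(S(t/h_n)w_n)_{n\ge1}\big),\qquad Bu=(u,0,\dots),\qquad Cx=w_0+\sum_{n\ge1}\lambda_n\langle w_n,\chi\rangle.
$$

Finitely supported sequences are dense, so $T$ is strongly continuous. The functional $C$ is bounded because $\lambda_{n+1}\le\frac34\lambda_n$. Since $g(t)=e^{-t}$, (MP) holds. The components $w_n$, $n\ge1$, decay independently of the input, and $|w_0|\le|y|+K\|x_0\|$. So (BISBO) holds as well.

*Step 2: its modulus.* Given $h\in(0,1]$, let $N$ be the first index with $h_N\le h$. Then

$$
\mu(h)\le Kh+2\sum_{n\ge N}\lambda_n+2h\sum_{n<N}\frac{\lambda_n}{h_n}.
$$

The first sum is at most $4\lambda_N\le4\nu(h)$. The terms $\lambda_n/h_n=a_n\ell_n$ at least double at each step. Hence the second sum, if nonempty, is at most $2\nu(h_{N-1})/h_{N-1}\le2\nu(h)/h$. Since also $h\le\nu(h)/\nu(1)$, we get $\mu\le K\nu$.

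*Step 3: failure of the controller.* Take $\phi=1$ and $y_{\rm ref}=d=0$. Put $w_n(0)=72\,\ell_n^{-1}S(-1/h_n)\chi$ for $n\ge1$, and choose $w_0(0)$ so that $y(0)=0$. Then

$$
y=w_0+e^{-t}W,\qquad W(t)=72\sum_{n\ge1}\delta_n\,\psi\Big(\frac{t-1}{h_n}\Big).
$$

The series may be differentiated termwise on $[0,1)$. Suppose that $\omega>1$. On $[0,1)$,

$$
\dot y=-y-a(1-y^2)\,y+e^{-t}\dot W.
$$

Whenever $y\le1-\delta_n$, the first two terms add up to at least $-2a_n$. The last term is nonnegative. On $I_n=[1-2h_n,1-h_n]$ it is at least $8a_n$, because $e^{-t}\ge1/3$ and $\psi'\ge1/3$ on $[-2,-1]$. Thus, whenever $y\le1-\delta_n$,

$$
\dot y\ge-2a_n\ \text{ on }[0,1),\qquad\dot y\ge6a_n\ \text{ on }I_n.
$$

Suppose that $y(1-2h_n)\ge1-6\delta_n$, which is trivially true for $n=1$. The second inequality gives $y(1-h_n)\ge1-\delta_n$. The first then gives $y\ge1-3\delta_n=1-6\delta_{n+1}$ on $[1-h_n,1)$. This interval contains $1-2h_{n+1}$, so the induction continues. Hence $y(1)\ge1$, a contradiction. ∎

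Theorems 3.1 and 3.2 have three consequences for Hilbert space systems satisfying our assumptions:

- The gain $\delta^{-p}$, $p\ge1$, is feasible for all such systems with $\mu(h)=O(h^\vartheta)$, $0<\vartheta\le1$, if and only if $\vartheta\ge1/(p+1)$.
- The standard controller (4) can already fail when $\mu(h)=O(\sqrt h\,|\log h|)$. This follows with $\nu(h)=\sqrt h\,(2+|\log h|)$.
- No single gain function works for all pairs $(A,c)$, as $\nu\equiv1$ shows. The dependence on $(A,c)$ in item 2 of Corollary 3.1 is therefore unavoidable.

## 4. Applications

We revisit the two models of Hastir et al. (2021), without smoothing their shape functions.

### 4.1. Nonisothermal plug-flow tubular reactor

For $\zeta\in[0,1]$ and $\beta>0$, the temperature $\theta_1$ and the concentration $\theta_2$ obey

$$
\begin{aligned}
\partial_t\theta_1&=-\partial_\zeta\theta_1-\beta\theta_1+F_1(\theta_1,\theta_2)+\beta(u+d),\\
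\partial_t\theta_2&=-\partial_\zeta\theta_2+F_2(\theta_1,\theta_2),\qquad\theta_1(t,0)=\theta_2(t,0)=0.
\end{aligned} \tag{14}
$$

The functions $F_1,F_2$ are assumed bounded and globally Lipschitz on $\mathbb R^2$, as are the Arrhenius kinetics used by those authors. The output is $y=\int_0^1c\,\theta_1\,d\zeta$, where $c\ge0$ has bounded variation and $\int_0^1c>0$. The choice $c=1$ gives the exact mean temperature, and the indicator of a subinterval gives a zone sensor.

**Proposition 4.1.** *The controller (4) is feasible for (14) on $L^2(0,1)^2$. For $c=1$, it is not feasible on $L^p(0,1)^2$ for any $p\in[1,2)$.*

**Proof.** The semigroup is nilpotent and $f$ is bounded. Extend $c$ by zero. Then $g(t)=\beta e^{-\beta t}\int_t^\infty c$, so $g\in W^{1,1}$ and $g(0)>0$. Moreover,

$$
(\lambda+\beta)\hat g(\lambda)=\beta\int_0^1c(\zeta)\big(1-e^{-(\lambda+\beta)\zeta}\big)\,d\zeta
$$

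has positive real part for $\operatorname{Re}\lambda\ge0$. Thus (MP) holds. Since

$$
\|c(\cdot+h)-c\|_{L^2}^2\le2\|c\|_\infty\operatorname{Var}(c)\,h,
$$

we have $\mu(h)=O(\sqrt h)$, and Corollary 3.1 applies.

Now let $c=1$ and $p<2$. Take $\theta_1(0,\zeta)=M\zeta^{-1/2}$ with $M>0$, together with $\theta_2(0,\cdot)=0$, $\phi=1$, $d=0$ and $y_{\rm ref}=2M$. Suppose that $\omega>1$. For $t\le1$, formula (2) gives

$$
y(t)=2Me^{-\beta t}\sqrt{1-t}+(g*u)(t)+\int_0^te^{-\beta(t-s)}\int_0^{1-t+s}F_1(\theta(s,\zeta))\,d\zeta\,ds.
$$

The last term is Lipschitz with constant $K_0=(2+\beta)\sup|F_1|$.

Put $D(t)=y_{\rm ref}-y(t)-1+\sqrt{1-t}$. Then $D(0)=0$ and $D(1)<0$. Almost everywhere on $(0,1)$,

$$
\dot D\ge\frac{Me^{-\beta}-1/2}{\sqrt{1-t}}-\beta u-\dot g*u-K_0. \tag{15}
$$

Let $t_1<1$ be maximal with $D\ge0$ on $[0,t_1]$. On this interval $u\ge0$. Since $\dot g\le0$, we get $(\dot g*u)(t_1)\le0$. Also $D(t_1)=0$, so $u(t_1)\le(1-t_1)^{-1/2}$.

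Choose $M$ with $Me^{-\beta}>1/2+\beta+K_0$. The right-hand side of (15) is then positive at $t_1$, and it is continuous there. Hence $D>0$ just after $t_1$, contradicting maximality. ∎

**Remark 4.1 (boundary control).** Remove the input from the first equation of (14) and impose instead $\theta_1(t,0)=u(t)+d(t)$. On $L^2(0,1)^2$, this control operator is $L^2$-admissible and $g(t)=e^{-\beta t}c(t)$. Suppose that $c$ is absolutely continuous and nonincreasing, with $c(0)>0=c(1)$. Then $g\in W^{1,1}$, and

$$
(\lambda+\beta)\hat g(\lambda)=-\int_0^1c'(\zeta)\big(1-e^{-(\lambda+\beta)\zeta}\big)\,d\zeta
$$

has positive real part for $\operatorname{Re}\lambda\ge0$. By Theorem 3.1, the controller (4) is again feasible.

### 4.2. Damped sine-Gordon equation

Let $\alpha>0$, $\nu_0\in\mathbb R$ and $0<\ell\le1$. Consider

$$
\begin{aligned}
&\partial_{tt}w=\partial_{\zeta\zeta}w-\alpha\partial_tw+\nu_0\sin w+u+d,\\
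&w(t,0)=\partial_\zeta w(t,1)=0,\qquad y=\int_0^\ell w\,d\zeta .
\end{aligned} \tag{16}
$$

The state $(w,\partial_tw)$ lies in the energy space $X=\{w\in H^1(0,1):w(0)=0\}\times L^2(0,1)$.

**Proposition 4.2.** *The controller (3) with $r=2$ and $a(\delta)=1/\delta$ is feasible for (16).*

**Proof.** The damped wave semigroup is exponentially stable, and $f$ is bounded and Lipschitz. Assumption 2.3 holds with $C_2(w_1,w_2)=\int_0^\ell w_2$ and $\Gamma=\ell$.

Let $\kappa_n=(n-\frac12)\pi$. In the basis $\sqrt2\sin(\kappa_n\zeta)$, the actuator and the sensor have coefficients $b_n=\sqrt2/\kappa_n$ and $c_n=\sqrt2(1-\cos\kappa_n\ell)/\kappa_n$. Thus

$$
\hat g(\lambda)=\sum_{n\ge1}\frac{b_nc_n}{\lambda^2+\alpha\lambda+\kappa_n^2},\qquad0\le b_nc_n\le\frac4{\kappa_n^2},\qquad b_1c_1>0.
$$

For real $\lambda\ge0$ the sum is positive. For nonreal $\lambda$ with $\operatorname{Re}\lambda\ge0$, all denominators have the same nonzero imaginary part. Hence $\hat g$ has no zero in the closed right half-plane.

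Write $g=\sum b_nc_ng_n$, where $\ddot g_n+\alpha\dot g_n+\kappa_n^2g_n=0$, $g_n(0)=0$ and $\dot g_n(0)=1$. The $g_n$ are bounded in $W^{1,1}(\mathbb R^+)$, so $g\in W^{1,1}$. For large $n$,

$$
g_n(t)=e^{-\alpha t/2}\Big(\frac{\sin\kappa_nt}{\kappa_n}+O\Big(\frac{1+t}{n^2}\Big)\Big).
$$

The $4$-periodic series $\sum\kappa_nb_nc_n\sin\kappa_nt$ converges in $L^2(0,4)$. Hence $\sum\kappa_n^2b_nc_ng_n$ converges in $L^1(\mathbb R^+)$. Its sum is $-\ddot g-\alpha\dot g$, so $g\in W^{2,1}$ and (MP) holds.

Finally, $T(h)$ differs by $O(h)$ in norm from the undamped group $T_0(h)$, and

$$
\|C_2(T_0(h)-I)\|^2=\sum_nc_n^2\,|e^{i\kappa_nh}-1|^2\le K\sum_n\min\{n^{-2},h^2\}\le Kh.
$$

Thus $\Lambda<\infty$, and Theorem 3.1 applies. ∎

## 5. Conclusion and perspectives

For the semilinear systems considered here, the domain conditions of the Byrnes–Isidori approach can be replaced by one condition linking the sensor to the gain. Over reflexive spaces this condition describes exactly the moduli for which feasibility is guaranteed. For the reactor with the exact mean temperature as output, the standard controller is feasible on $L^2$ and fails on every $L^p$ with $1\le p<2$.

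Several questions remain. In Hilbert spaces the Hölder threshold is exact, but moduli between $\sqrt h$ and $\sqrt h\,|\log h|$ are not classified. The compactness argument gives no explicit bound on the input in the critical case. Observation operators that are unbounded on the state space are not treated.

## References

- Berger, T., Ilchmann, A., Ryan, E. P. (2021). Funnel control of nonlinear systems. *Math. Control Signals Systems* 33, 151–194.
- Berger, T., Lê, H. H., Reis, T. (2018). Funnel control for nonlinear systems with known strict relative degree. *Automatica* 87, 345–357.
- Berger, T., Puche, M., Schwenninger, F. L. (2020). Funnel control in the presence of infinite-dimensional internal dynamics. *Systems Control Lett.* 139, 104678.
- Cépa, E. (1998). Problème de Skorohod multivoque. *Ann. Probab.* 26, 500–532.
- Di Nunno, G., Mishura, Y., Yurchenko-Tytarenko, A. (2020). Sandwiched SDEs with unbounded drift driven by Hölder noises. arXiv:2012.11465.
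- Govindaraj, T., Hastir, A., Paunonen, L., Reis, T. (2025). Funnel control for passive infinite-dimensional systems. arXiv:2510.01027.
- Gripenberg, G., Londen, S.-O., Staffans, O. (1990). *Volterra Integral and Functional Equations*. Cambridge University Press.
- Hastir, A., Hosfeld, R., Schwenninger, F. L., Wierzba, A. A. (2023). BIBO stability for funnel control: semilinear internal dynamics with unbounded input and output operators. arXiv:2302.09175.
- Hastir, A., Reis, T. (2026a). Prescribed-performance position tracking for infinite-dimensional passive systems. arXiv:2608.10940.
- Hastir, A., Reis, T. (2026b). Safety-constrained position tracking of a flexible transmission system. arXiv:2610.31061.
- Hastir, A., Winkin, J. J., Dochain, D. (2021). Adaptive output error feedback for a class of nonlinear infinite-dimensional systems. arXiv:2111.06713.
- Hu, Y., Nualart, D., Song, X. (2008). A singular stochastic differential equation driven by fractional Brownian motion. *Statist. Probab. Lett.* 78, 2075–2085.
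- Ilchmann, A., Ryan, E. P., Sangwin, C. J. (2002). Tracking with prescribed transient behaviour. *ESAIM Control Optim. Calc. Var.* 7, 471–493.
- Ilchmann, A., Selig, T., Trunk, C. (2016). The Byrnes–Isidori form for infinite-dimensional systems. *SIAM J. Control Optim.* 54, 1504–1534.
- Logemann, H., Zwart, H. (1991). Some remarks on adaptive stabilization of infinite-dimensional systems. *Systems Control Lett.* 16, 199–207.
- Puche, M., Reis, T., Schwenninger, F. L. (2021). Funnel control for boundary control systems. *Evol. Equ. Control Theory* 10, 519–544.
- Weiss, G. (1989). Admissibility of unbounded control operators. *SIAM J. Control Optim.* 27, 527–545.
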